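# Almost Tight Regret of TOFU and MENU for Linear Bandits with Heavy-Tailed Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear stochastic bandits with heavy-tailed payoffs (LinBET), only moments of order $1+\epsilon$ are bounded, where $\epsilon\in(0,1]$. Shao, Yu, King and Lyu (2018) proposed two algorithms for this problem, MENU and TOFU. The regret bound $\widetilde O(dT^{\frac1{1+\epsilon}})$ stated for TOFU has become a standard baseline. We show that this bound is false: for every $\epsilon$, TOFU can suffer linear regret with independent payoffs and decision sets of at most two arms, fixed in advance. We then determine how far both algorithms can be improved. Over regular schedules of thresholds and confidence radii, and over a broad class of truncation functions, the best worst-case expected regret of TOFU is $\widetilde\Theta(d^{1+\frac{\epsilon}{3(1+\epsilon)}}T^{\frac1{1+\epsilon}})$. For finite variances this is $d^{7/6}\sqrt T$, polynomially above the sub-Gaussian rate. The best regret of MENU is $\widetilde\Theta(dT^{\frac1{1+\epsilon}})$, which reverses the published ranking of the two algorithms.

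## 1 Introduction

Optimistic algorithms for linear bandits need a confidence region for the unknown parameter. With heavy-tailed payoffs, a natural way to build one is to whiten the arms and apply a robust scalar estimator in each coordinate. TOFU (Shao et al., 2018) does this with truncation. Its companion MENU repeats each arm and takes a median of several least-squares estimates. With $d$ dimensions and $T$ rounds, the stated regrets are $\widetilde O(dT^{\frac1{1+\epsilon}})$ for TOFU and $\widetilde O(d^{\frac12+\frac1{1+\epsilon}}T^{\frac1{1+\epsilon}})$ for MENU.

Both analyses treat the whitened arms as predictable weights. However, the whitening matrix depends on later arms, and those depend on earlier payoffs. For least squares, this dependence costs only logarithmic factors in the radius of the ellipsoid (Abbasi-Yadkori et al., 2011), so one might expect it to be harmless here too. We ask:

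*What is the best regret that TOFU and MENU can attain, however they are tuned?*

**Our Results.** We answer this question up to logarithmic factors. For TOFU, the dependence costs a power of $d$. The algorithm's own choices can tilt the whitening matrix so that the truncation errors of many unrelated payoffs point in the same direction. Our contributions are as follows.

- We construct an instance on which TOFU, with its published parameters, has regret at least $T/3$ with probability at least $0.9$. This refutes Theorem 3 of Shao et al. (2018).
- We prove the lower bound $\Omega(d^{1+\frac{\epsilon}{3(1+\epsilon)}}T^{\frac1{1+\epsilon}})$ for every tuning of TOFU, including variants that use clipping or Catoni's bounded influence function. We give a tuning that attains it up to logarithms.
- We reduce the exponent of $d$ for MENU to $1$, and prove that no tuning does better.

## 2 Preliminaries and Related Work

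### 2.1 Notations

Throughout,
$$p=1+\epsilon,\qquad q=\frac{1+\epsilon}{\epsilon},\qquad \alpha=\frac1p-\frac12=\frac12-\frac1q.$$
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_V=\sqrt{x^\top Vx}$, and $\mathbf 1$ for the all-ones vector. The letters $c$ and $C$ denote positive absolute constants.

### 2.2 Learning Setting

In round $t$, an algorithm picks $x_t$ from a compact subset $D_t$ of the unit ball of $\mathbb R^d$. It observes $y_t=\langle x_t,\theta_*\rangle+\eta_t$, where $\|\theta_*\|\le1$. Let $\mathbb E_t$ denote expectation given the past and $x_t$. We assume $\mathbb E_t\eta_t=0$. The regret is
$$R_T=\sum_{t\le T}\max_{x\in D_t}\langle x-x_t,\theta_*\rangle .$$
Following Shao et al., we assume $\mathbb E_t|y_t|^p\le1$ for TOFU and $\mathbb E_t|\eta_t|^p\le1$ for MENU. We fix the regularizer at $1$, as in their experiments, so that $V_t=I+\sum_{s\le t}x_sx_s^\top$.

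Our upper bounds allow history-dependent decision sets and noise. Our lower bounds use only *simple* instances. In a simple instance, the decision sets are fixed before play and have at most two arms, and each payoff is an independent draw from a law that depends only on the arm.

After round $t$, **TOFU** computes
$$v_s=V_t^{-1/2}x_sy_s\quad(s\le t),\qquad z_t=\sum_{s\le t}\psi_t(v_s),\qquad \hat\theta_t=V_t^{-1/2}z_t .$$
Here $\psi_t(a)=b_t\psi(a/b_t)$ acts on each coordinate. We call the $v_s$ *whitened terms*. The next arm maximizes
$$U_t(x)=\langle x,\hat\theta_t\rangle+\beta_t\|x\|_{V_t^{-1}},$$
with $\beta_0=1$. With $\Lambda=\log(2dT/\delta)$, the published parameters are
$$\psi(a)=a\,\mathbb 1\{|a|\le1\},\qquad b_t=\Lambda^{-1/p}t^\alpha,\qquad \beta_t=4\sqrt d\,\Lambda^{1/q}t^\alpha+1 .$$
These are the choices in the proof of Shao et al. Their pseudocode omits the absolute value, which we keep. It also prints the threshold as $(\log(2T/\delta))^{-1/\epsilon}t^\alpha$. Our counterexample covers both thresholds.

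**MENU** runs $N=\lfloor T/k\rfloor$ epochs. In each epoch the decision set is constant, and one arm is played $k$ times. The matrix $V_n$ counts each epoch once. For each group $j\le k$, MENU computes $\hat\theta_{n,j}=V_n^{-1}\sum_{i\le n}x_iy_{i,j}$. It takes $\hat\theta_n$ to be the estimate with the smallest median $V_n$-distance to the others, breaking ties by index, and then maximizes $U_n$.

**Definition 1 (Tuning).** A positive sequence $(a_t)_{t\le T}$ is *regular* if $a_T/2\le a_t\le a_T$ for $T/2\le t\le T$. A *tuning of TOFU* consists of regular sequences $(b_t)$ and $(\beta_t)$ with $\beta_T\ge1$, and a measurable function $\psi$ with
$$a\psi(a)\ge0,\qquad |\psi(a)|\le\min\{|a|,1\},\qquad |\psi(a)-a|\le a^2. \tag{1}$$
A *tuning of MENU* consists of an integer $k\in[2,T]$ and a regular sequence $(\beta_n)_{n\le N}$ with $\beta_N\ge1$. Tunings are deterministic and may depend arbitrarily on $d,T,\epsilon$ and $\delta$.

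Condition (1) holds for hard truncation, clipping, $\tanh$, and the bounded influence function of Catoni (2012).

### 2.3 Related Work

Bubeck et al. (2013) studied heavy-tailed multi-armed bandits, and our instances use rare large payoffs as theirs do. Medina and Yang (2016) introduced the linear problem. Chowdhury and Gopalan (2019) carried the estimator of TOFU over to kernels. Huang et al. (2023) and Xue et al. (2023) obtained regret $\widetilde O(dT^{1/p})$ with different estimators, which our counterexample does not affect.

For a fixed decision set, Tajdini et al. (2025) proved the upper bound $\widetilde O(d^{1/2+1/q}T^{1/p})$ and the lower bound $\Omega(d^{2/q}T^{1/p})$. They observed that the lower bound of Shao et al. uses moments of order $d$, but they quote its upper bound as established. Under a unit moment bound, theirs is the strongest earlier lower bound we know of that applies to TOFU or MENU.

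The difficulty caused by non-predictable weights goes back to Auer (2002). Adaptive sampling is known to inflate the least-squares error in a *single direction* (Lattimore and Szepesvári, 2020, Chapter 20; Lattimore, 2023). Those examples do not inflate the radius of the whole ellipsoid by a power of $d$. Ours does, by exploiting the nonlinearity of $\psi$. Ben Yahmed et al. (2026) exhibit linear regret for LinUCB with a small radius.

Our upper bounds use the leverage-weighted truncation of Xue et al. (2023) as a proof device. They also use matrix concentration under a random, evolving normalization, of the kind established by Goranci et al. (2026).

## 3 Lower Bounds

We begin with the published algorithm.

**Theorem 1 (Linear Regret of TOFU).** *Fix $\epsilon\in(0,1]$ and $\delta\in(0,1)$. For all sufficiently large $d$ and all $d^2\le T\le\exp(d^{1/4})$, there is a simple instance on which TOFU with its published parameters satisfies*
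$$\Pr(R_T\ge T/3)\ge0.9 .$$

At $T=\lceil d^{2q}\rceil$ the published bound is $o(T)$, so Theorem 1 contradicts it.

The instance first samples about $d/4$ coordinates, of which about $m\ll d$ produce a large payoff, called a *spike*. For each sampled coordinate, two decisions then make TOFU play a certain coupling arm exactly when that coordinate had a spike. These arms spread every whitened spike over the same $m$ target coordinates.

Each spread spike sums to zero, with a few large positive entries and many small negative ones. Truncation removes the positive entries, so the remainders add up along $-\mathbf 1$. TOFU becomes confident that a direction it has never sampled is bad, although that direction is optimal. The proof is in Appendix A.

A larger radius or threshold can prevent this failure, but at a price.

**Theorem 2 (Lower Bound for Every Tuning of TOFU).** *There are absolute constants $c,d_0$ such that the following holds for all $\epsilon\in(0,1]$, $d\ge d_0$ and $T\ge d^{3q}$. For every tuning of TOFU, there is a simple instance with*
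$$\mathbb E R_T\ge c\,d^{1+\frac{\epsilon}{3(1+\epsilon)}}\,T^{\frac1{1+\epsilon}} .$$

The exponent comes from comparing two errors. A single spike spread over all coordinates can cause an error of order $b_T\sqrt d$, so the radius must be at least that large. The construction above causes an error of order $b_Tm^{3/2}$, and we choose $m$ so that this just exceeds the radius. Hence $m$ is at least of order $d^{1/3}$. The moment bound permits the construction unless the radius is at least of order $\sqrt d\,m^{1/q}T^\alpha$, and a radius that large forces excessive exploration. The proof is in Appendix B.

**Theorem 3 (Lower Bound for Every Tuning of MENU).** *There are absolute constants $c,d_0$ such that the following holds for all $\epsilon\in(0,1]$, $d\ge d_0$ and $d^{3q}\le T\le e^{d/7}$. For every tuning of MENU, there is a simple instance with*
$$\mathbb E R_T\ge c\,\epsilon\,d\,T^{\frac1{1+\epsilon}} .$$

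In the hard instance, every group contains a spike, so selecting one group cannot help. The proof is in Appendix C.

**Remark 1.** These theorems concern the two families of algorithms, not the minimax regret of LinBET. Together with the upper bound of Xue et al. (2023), Theorem 2 shows that every tuning of TOFU is suboptimal by a power of $d$.

## 4 Algorithms and Upper Bounds

Let $\delta\in(0,1)$ and $\ell=\log(8dT/\delta)$. Both theorems below are proved in Appendix D.

### 4.1 MENU and Regret

We keep the published number of groups and change only the radius.

**Theorem 4 (Regret of Retuned MENU).** *Let $k=\lceil24\log(eT/\delta)\rceil\le T$ and $\beta_n=123\ell^2\sqrt d\,n^\alpha$. With probability at least $1-\delta$,*
$$R_T\le C\ell^3\,d\,T^{\frac1{1+\epsilon}} .$$

### 4.2 TOFU and Regret

We enlarge both the threshold and the radius by about $d^{1/(3q)}$.

**Theorem 5 (Regret of Retuned TOFU).** *Let $\psi$ satisfy (1), and let $b_t=d^{\frac1{3q}}t^\alpha$ and $\beta_t=13\ell^2\sqrt d\,b_t$. With probability at least $1-\delta$,*
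$$R_T\le37\ell^{5/2}\,d^{1+\frac{\epsilon}{3(1+\epsilon)}}\,T^{\frac1{1+\epsilon}} .$$

The proof bounds the distortion caused by $\psi$ through the trace and the operator norm of a sum of the matrices $v_sv_s^\top$. Neither quantity depends on how the whitened terms are rotated.

**Remark 2.** Taking $\delta=1/T$ gives bounds on the expected regret. In the ranges of Theorems 2 and 3, the coefficient of $T^{\frac1{1+\epsilon}}$ is therefore as follows, for fixed $\epsilon$ and up to logarithms.

| algorithm | stated by Shao et al. | best tuning (tight) | best tuning at $\epsilon=1$ |
|---|---|---|---|
| MENU | $d^{\frac12+\frac1{1+\epsilon}}$ | $d$ | $d$ |
| TOFU | $d$ | $d^{1+\frac{\epsilon}{3(1+\epsilon)}}$ | $d^{7/6}$ |

## 5 Conclusion

We have determined the best regret of TOFU and MENU up to logarithmic factors. After retuning, both attain the order in $T$ that Shao et al. identified, but TOFU cannot attain its stated order in $d$. The constants in our counterexample are very large, so it makes no prediction for small dimensions. It also uses decision sets that vary with time. Whether the published bound for TOFU holds on a single fixed decision set remains open.

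## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
- A. Ben Yahmed, M. Abeille, D. Janz, C. Calauzènes. Does LinUCB need valid confidence sets? arXiv:2611.04641, 2026.
- S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. IEEE Trans. Inf. Theory, 2013.
- O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. Ann. Inst. H. Poincaré Probab. Stat., 2012.
- S. R. Chowdhury, A. Gopalan. Bayesian optimization under heavy-tailed payoffs. NeurIPS, 2019.
- G. Goranci, R. Kyng, M. Probst Gutenberg, Y. Zhao, G. Zöcklein. An online sparsification algorithm from the book. arXiv:2607.23098, 2026.
- D. Hsu, S. Sabato. Heavy-tailed regression with a generalized median-of-means. ICML, 2014.
- J. Huang, H. Zhong, L. Wang, L. F. Yang. Tackling heavy-tailed rewards in reinforcement learning with function approximation. NeurIPS, 2023.
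- T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT, 2023.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- A. M. Medina, S. Yang. No-regret algorithms for heavy-tailed linear bandits. ICML, 2016.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
- H. Shao, X. Yu, I. King, M. R. Lyu. Almost optimal algorithms for linear stochastic bandits with heavy-tailed payoffs. NeurIPS, 2018.
- A. Tajdini, J. Scarlett, K. Jamieson. Improved regret bounds for linear bandits with heavy-tailed rewards. arXiv:2506.04775, 2025.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- B. Xue, Y. Wang, Y. Wan, J. Yi, L. Zhang. Efficient algorithms for generalized linear bandits with heavy-tailed rewards. NeurIPS, 2023.

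## A Proof of Theorem 1 (Linear Regret of TOFU)

Fix any tuning, and write $b=b_T$, $B=\beta_T$ and $\Gamma=B/b$. Call the radius *small* if
$$B\le c_0\,d^{\frac12+\frac1{3q}}\,T^\alpha, \tag{2}$$
where $c_0\le1/24$ is a sufficiently small absolute constant. To *force* an arm means to offer it alone. We prove a more general statement than Theorem 1.

**Proposition 1.** *Let $d$ exceed an absolute constant, and let $T\ge d^2$. If (2) holds and $\sqrt d/24\le\Gamma\le T$, then some simple instance has $\Pr(R_T\ge T/3)\ge0.9$.*

Theorem 1 follows from this. For large $d$ we have $\Lambda\le2d^{1/4}$, so $B\le10d^{\frac12+\frac1{4q}}T^\alpha$, which gives (2). For either published threshold, $\sqrt d\le\Gamma\le5\sqrt d\,\Lambda^{1+1/\epsilon}$. The last quantity is at most $T$ for large $d$, because $\sqrt d\le T^{1/4}$ and $\Lambda\le2\log T$.

### A.1 Patterns and Spikes

Let $m$ be a multiple of the prime $211$. Call the first $m$ coordinates the *target*, and split them into blocks of size $211$. A *pattern* is a target vector $g$ with one entry $210$ in each block and all other entries $-1$. Let $x_*$ equal $1/\sqrt m$ on the target and $0$ elsewhere. Then $\langle g,x_*\rangle=0$ and $\|g\|^2=210m$.

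**Lemma 1.** *Let $g$ be a pattern, let $g'$ be a target vector with $\|g'\|\le\sqrt m/30$, and let $T/2\le t\le T$. Then*
$$\big\langle x_*,\psi_t\big(\tfrac b8(g+g')\big)\big\rangle\le-b\sqrt m/50 .$$

*Proof.* At most $m/211+m/225\le m/100$ coordinates have $g_i=210$ or $|g_i'|>1/2$. There $\psi_t$ is at most $b$. Every other target entry $a$ of $\frac b8(g+g')$ lies in $[-3b/16,-b/16]$. Since $|a|\le b_t/2$, condition (1) gives $\psi_t(a)\le a/2\le-b/32$. Finally, $0.01-0.99/32<-1/50$. ∎

For $\rho\le1/2$, the *$(M,\rho)$-law* takes the spike value $M$ with probability $\rho$. Otherwise it takes the *ordinary* value $-M'$, where $M'=M\rho/(1-\rho)\le2M\rho$. It has mean zero, and its $p$-th absolute moment is at most $2\rho M^p$.

In both cases below, $\theta_*=x_*$. Every arm whose law is not specified pays its mean.

### A.2 The Case $\sqrt d/24\le\Gamma\le d$

**Parameters.** An $a\times a'$ matrix with independent centered entries bounded by $210$ has norm at most $C(\sqrt a+\sqrt{a'}+s)$ with probability at least $1-2e^{-s^2}$ (Vershynin, 2018, Theorem 4.4.5). Consider a matrix whose columns are at most $2m$ independent uniform patterns. Grouping its rows by position within the block splits it into $211$ such matrices. Its norm is therefore at most $K\sqrt m$ with probability at least $0.99$, for an absolute constant $K\ge15$.

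Let $m$ be the least multiple of $211$ with $m^{3/2}>200\Gamma$. Set
$$\kappa=\frac{10^{-6}}K,\quad n=\lfloor d/4\rfloor,\quad r=\Big\lfloor\frac T{2n}\Big\rfloor,\quad \rho=\frac m{nr},\quad M=\frac{27K}{8\kappa}\,b\sqrt{mr}.$$
For large $d$, we have $d^{1/3}\le m\le40d^{2/3}$, $d\le r\le3T/d$ and $nr\ge T/4$. Moreover,
$$200B<bm^{3/2}\le400B,\qquad \sqrt r\,M'\le\frac{27K}{4\kappa}\cdot\frac mn\cdot b\sqrt m\le\frac{b\sqrt m}{400}. \tag{3}$$
The $(M,\rho)$-law satisfies the moment bound, because
$$(2\rho)^{1/p}M\le C\Big(\frac mT\Big)^{1/p}\frac B{m^{3/2}}\sqrt{\frac{mT}d}=\frac{CB}{\sqrt d\,m^{1/q}T^\alpha}\le Cc_0\le1 .$$

**The instance.** Let $e_1,\dots,e_n,f_1,\dots,f_n$ be distinct standard basis vectors outside the target. Draw independent uniform patterns $g_1,\dots,g_n$, and put $w_j=\kappa g_j/(K\sqrt m)$, so that $\|w_j\|\le\kappa$. Let $H$ be the space of target vectors orthogonal to $x_*$. There are four stages.

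1. Force each arm $e_j/\sqrt r$ exactly $r$ times, with payoffs from the $(M,\rho)$-law. Then force $0$ through round $\lceil T/2\rceil$.
2. For each $h$ in an orthonormal basis of $H$, force $h$ and $h/2$.
3. For $j=1,\dots,n$, offer $\{-e_j,\ c_jf_j\}$ and then $\{(e_j-w_j)/2,\ f_j/\sqrt8\}$. The deterministic numbers $c_j$ are defined below.
4. In all remaining rounds, offer $\{0,x_*\}$.

Stages 2 and 3 take at most $d$ rounds and pay zero. Stage 4 thus has at least $T/3$ rounds. After Stage 2, $V_t$ has eigenvalue $9/4$ on $H$, eigenvalue $2$ on each $e_j$, and eigenvalue $1$ on $x_*$ and each $f_j$.

Let $N_j$ count the spikes of arm $e_j/\sqrt r$, and let $J=\{j:N_j\ge1\}$. Consider the event that
$$m/2\le\sum_jN_j\le2m\qquad\text{and}\qquad \|(w_j)_{j\in J}\|\le\kappa .$$
The sum is binomial with mean $m$, and the counts are independent of the patterns. By Chebyshev's inequality and the choice of $K$, the event has probability at least $0.9$. Fix patterns for which it retains this probability over the payoffs alone. The instance is now simple, and we work on the event.

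**TOFU plays $(e_j-w_j)/2$ exactly when $j\in J$.** We use induction on $j$. At both decisions for $j$, the vectors $e_j$ and $f_j$ are eigenvectors of $V_t$, and $\langle f_j,z_t\rangle=0$.

At the first decision, $\langle e_j,z_t\rangle=\zeta(N_j)$, where
$$\zeta(a)=a\,\psi_t\big(M/\sqrt{2r}\big)+(r-a)\,\psi_t\big(-M'/\sqrt{2r}\big).$$
By (3), $M'/\sqrt{2r}\le b_t/2$. Hence the second value of $\psi_t$ is negative, while the first is nonnegative, and $\zeta$ is strictly increasing. For $0\le a\le2m$ and large $d$, (3) also gives
$$|\zeta(a)|\le2mb+\sqrt r\,M'\le3mb\le\beta_t/100. \tag{4}$$
Define $c_j=(1-\zeta(1/2)/\beta_t)/\sqrt2$, so that $0.49\le c_j^2\le1$. Then
$$U_t(-e_j)=\frac{\beta_t-\zeta(N_j)}{\sqrt2},\qquad U_t(c_jf_j)=\frac{\beta_t-\zeta(1/2)}{\sqrt2}.$$
So TOFU plays $-e_j$ exactly when $j\notin J$. The eigenvalues $(\nu,\nu')$ at $(e_j,f_j)$ become $(3,1)$ if $j\notin J$, and $(2,1+c_j^2)$ if $j\in J$.

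For the second decision, let $\mathcal Z$ be the coordinate subspace spanned by the target and $\{e_i:i\in J\}$. Its dimension is at most $3m$. By induction, every arm played so far lies in $\mathcal Z$ or $\mathcal Z^\perp$, so $V_t$ preserves $\mathcal Z$.

Each spike contributes a vector of norm at most $b\sqrt{3m}$ to the $\mathcal Z$-component of $z_t$. The ordinary payoffs of each $i\in J$ contribute at most $\sqrt r\,M'$ in total, and no other payoff contributes. This component therefore has norm at most $4bm^{3/2}\le3200\beta_t$, and so
$$|\langle w_j,\hat\theta_t\rangle|\le3200\kappa\beta_t .$$
The bound in (4) still applies to $|\langle e_j,z_t\rangle|$, and $\|w_j\|_{V_t^{-1}}\le\kappa$. Consequently,
$$\Big|\frac2{\beta_t}U_t\Big(\frac{e_j-w_j}2\Big)-\frac1{\sqrt\nu}\Big|\le0.02,\qquad \frac2{\beta_t}U_t\Big(\frac{f_j}{\sqrt8}\Big)=\frac1{\sqrt{2\nu'}} .$$
If $j\notin J$, the first normalized index is below $0.60$ and the second is above $0.70$. If $j\in J$, the first is above $0.68$ and the second is below $0.58$. This completes the induction.

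**TOFU never plays $x_*$.** After Stage 3, on $H\oplus\operatorname{span}\{e_j:j\in J\}$ we have
$$V_t=\tfrac94(I+E),\qquad E=\tfrac19\sum_{j\in J}\big(w_jw_j^\top-e_jw_j^\top-w_je_j^\top\big).$$
Here $\|E\|\le(\kappa^2+\kappa)/9\le\kappa/4$, and $Ee_j=-w_j/9$ for $j\in J$. For $|a|\le1/4$ we have $|(1+a)^{-1/2}-1+a/2|\le a^2$. It follows that
$$V_t^{-1/2}e_j=\tfrac23\big(e_j+w_j/18+Fe_j\big),\qquad \|F\|\le\kappa^2/16 .$$
Multiply this by $M/\sqrt r$. The target part of each whitened spike of arm $j$ equals $\frac b8(g_j+g_j')$, where $\|g_j'\|\le2K\kappa\sqrt m\le\sqrt m/30$. By Lemma 1 and (3),
$$\langle x_*,z_t\rangle\le-\frac m2\cdot\frac{b\sqrt m}{50}+2m\cdot\frac{b\sqrt m}{400}=-\frac{bm^{3/2}}{200}<-B .$$
Since $V_tx_*=x_*$, we get $U_t(x_*)=\langle x_*,z_t\rangle+\beta_t<0=U_t(0)$. Playing $0$ changes neither $V_t$ nor the whitened terms, so the same estimate holds throughout Stage 4. Each of its rounds costs $1$.

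### A.3 The Case $d<\Gamma\le T$

Here the threshold is so low that a fixed design suffices. Let $m=211^i$ be the largest power of $211$ not exceeding $d$, and let $\mathbb F$ be the field with $211$ elements. Index the blocks by $a\in\{1\}\times\mathbb F^{i-1}$. For $w\in\mathbb F^i$, let $g_w$ be the pattern whose large entry in block $a$ is at position $a\cdot w$.

For uniform $w$, these positions are uniform and pairwise independent. Hence $\frac1m\sum_wg_wg_w^\top=211\,\Pi$, where $\Pi$ projects onto the target vectors with zero block sums.

Choose a multiple $n$ of $m$ in $[T/4,T/2]$, and set
$$\mu=201\Gamma/\sqrt m,\qquad \rho=\mu/n,\qquad M=b\sqrt{422n}/8 .$$
For large $d$, we have $\mu\ge\sqrt d$ and $\rho\le804/\sqrt m\le10^{-4}$. The moment bound holds because
$$(2\rho)^{1/p}M\le\frac{CB}{\sqrt d\,\mu^{1/q}T^\alpha}\le Cc_0\le1 .$$

Force each arm $g_w/\sqrt{211n}$ exactly $n/m$ times, with the $(M,\rho)$-law. Force $0$ through round $\lceil T/2\rceil$, and then offer $\{0,x_*\}$. At this point $V_t=I+\Pi$, and each whitened spike has the form $bg_w/8$.

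An ordinary whitened term $v$ is orthogonal to $x_*$. By (1),
$$\langle x_*,\psi_t(v)\rangle\le\frac{\|v\|^2}{b_t\sqrt m}\le27\rho^2b\sqrt m .$$
With probability at least $1-4/\mu\ge0.9$, there are at least $\mu/2$ spikes. Lemma 1 then gives
$$\langle x_*,z_t\rangle\le(-0.01+27\rho)\,\mu b\sqrt m<-B .$$
As before, TOFU never plays $x_*$. This proves Proposition 1. ∎

## B Proof of Theorem 2 (Lower Bound for Every Tuning of TOFU)

The assumption on $T$ gives $T\ge d^3T^{1/p}$. There are three cases.

**Case 1: (2) fails, or $\Gamma>T$.** Set
$$r=\lfloor T/(3d)\rfloor,\qquad \Delta=\tfrac{c_0}2\,d^{1+\frac1{3q}}T^{-1/q},\qquad \theta_*=-\Delta\mathbf 1 .$$
Then $\|\theta_*\|\le1$. Use noiseless payoffs, and force $0$ through round $\lceil T/2\rceil$. Next, for each standard basis vector $e_i$, offer $\{0,e_i\}$ for $r$ rounds. Force $0$ afterwards.

The matrix $V_t$ is diagonal, and at every decision
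$$|\langle e_i,z_t\rangle|\le\min\{\Delta\sqrt r,\ rb\}<B/2\le\beta_t .$$
The strict inequality uses the first term of the minimum if (2) fails, and the second if $\Gamma>T$. So TOFU always plays $e_i$, and its regret is $dr\Delta\ge T\Delta/6$.

**Case 2: (2) holds and $\sqrt d/24\le\Gamma\le T$.** Proposition 1 gives $\mathbb ER_T\ge0.3T\ge0.3d^3T^{1/p}$.

**Case 3: (2) holds and $\Gamma<\sqrt d/24$.** Let $\theta_*=x_*=\mathbf 1/\sqrt d$, and set
$$r=\lceil T/2\rceil,\qquad M=6B\sqrt{2r},\qquad \rho=\min\{1/r,\ (2M)^{-p}\}.$$
Force $x_*/\sqrt r$ for $r$ rounds. Its noise is $M$ or $-M$ with probability $\rho/2$ each, and $0$ otherwise. The payoff has $L_p$ norm at most $r^{-1/2}+1/2\le1$. Afterwards offer $\{0,x_*\}$ without noise.

By (2), $r\rho\ge\min\{1,(24BT^{-\alpha})^{-p}\}\ge d^{-4/3}$. The probability that exactly one noise is nonzero, and that it is negative, is
$$\tfrac12r\rho(1-\rho)^{r-1}\ge d^{-4/3}/6 .$$
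On this event, the exceptional whitened term is $-ax_*$ with $5B\le a\le6B$. Its entries have magnitude at most $6B/\sqrt d\le b_t/2$. By (1), it contributes at most $-5B/2$ to $\langle x_*,z_t\rangle$. All other terms together contribute at most $1\le B$.

Thus $U_t(x_*)=(\langle x_*,z_t\rangle+\beta_t)/\sqrt2<0$ in all remaining rounds. We conclude that
$$\mathbb ER_T\ge Td^{-4/3}/18\ge d^{5/3}T^{1/p}/18 .$$
This suffices, since $1+\frac1{3q}\le\frac76$. ∎

## C Proof of Theorem 3 (Lower Bound for Every Tuning of MENU)

If $k\ge dT^{1/p}$, offer $\{e_1,-e_1\}$ in the first epoch. One of $\theta_*=\pm e_1$ gives expected regret at least $k$.

Otherwise $N\ge d^2$. Put
$$B=\beta_N,\qquad r=\lfloor N/(3d)\rfloor,\qquad \Delta=\frac{\epsilon}{36}\,d\,T^{-1/q}.$$
If $B>2\Delta\sqrt r$, use the instance of Case 1 above with this $\Delta$, and with epochs in place of rounds. All $k$ estimates coincide, and MENU always plays $e_i$. Its regret is $kdr\Delta\ge T\Delta/12$.

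Now suppose $B\le2\Delta\sqrt r$. Let $\theta_*=\mathbf 1/\sqrt d$, $M=3B\sqrt r$ and $\rho=\min\{1/r,M^{-p}\}$. Force each $e_i/\sqrt r$ for $r$ epochs, with noise $M$ or $-M$ with probability $\rho/2$ each, and $0$ otherwise. Then force $0$ through epoch $\lceil N/2\rceil$.

Since $M\le6\Delta r$ and $T/(dr)\ge2k$,
$$drM^{-p}\ge(6/\epsilon)^p\big(T/(dr)\big)^\epsilon\ge6\log(2k).$$
Also $d\ge6\log(2k)$, because $k\le e^{d/7}$. Hence $dr\rho\ge6\log(2k)$.

Call coordinate $i$ *bad* for a group if exactly one of the corresponding $r$ noises is nonzero and that noise is negative. This has probability at least $r\rho/6$, independently over $i$. With probability at least $1-ke^{-dr\rho/6}\ge1/2$, every group has a bad coordinate. So some fixed $i$ is bad for the selected group with probability at least $1/(2d)$.

For this $i$, offer $\{0,e_i\}$ without noise in all remaining epochs. If $i$ is bad for the selected group, then
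$$U_n(e_i)\le\tfrac12\big(d^{-1/2}-3B\big)+B/\sqrt2<0 .$$
Playing $0$ changes neither the estimates nor the selected group. MENU therefore loses $d^{-1/2}$ in each of at least $T/3$ rounds, and $\mathbb ER_T\ge T/(6d^{3/2})\ge dT^{1/p}/6$. ∎

## D Proofs of Theorems 4 and 5 (Upper Bounds)

### D.1 Concentration under Adaptive Arms

Note that $\ell\ge2$. Since $\|x_s\|^2_{V_s^{-1}}=1-\det V_{s-1}/\det V_s$, we have
$$\sum_{s\le t}\|x_s\|^2_{V_s^{-1}}\le\log\det V_t\le d\ell. \tag{5}$$

Fix $t$, and let $(Y_s)_{s\le t}$ be adapted with $\mathbb E_s|Y_s|^p\le1$. For a deterministic level $u\ge t^\alpha$, define
$$h_s=\max\{\|x_s\|^2_{V_s^{-1}},1/t\},\quad \xi_s=\sqrt{h_s}\,|Y_s|,\quad \bar Y_s=Y_s\mathbb 1\{\xi_s\le u\},\quad A=\sqrt{2d\ell}\,t^\alpha .$$
The $h_s$ are predictable, and their sum is at most $2d\ell$. By Hölder's inequality,
$$\sum_s\mathbb E_s\xi_s^p\le\sum_sh_s^{p/2}\le A^p,\qquad \sum_sh_s^{p-1}\le2d\ell\,t^{2-p}. \tag{6}$$

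We also use a scalar Chernoff bound, which follows from $e^a\le1+2a$ on $[0,1]$. If $X_s\in[0,L]$ are adapted and $\sum_s\mathbb E_sX_s\le\mu$ almost surely, then
$$\Pr\Big(\sum_sX_s>2\mu+La\Big)\le e^{-a}. \tag{7}$$

**Lemma 2.** *Let $A'=\max\{A,u\}$. With probability at least $1-e^{-\ell}$,*
$$\Big\|\sum_{s\le t}x_s(\bar Y_s-\mathbb E_sY_s)\Big\|_{V_t^{-1}}\le5\ell A' .$$

*Proof.* The biases $a_s=\mathbb E_s(\bar Y_s-Y_s)$ satisfy $|a_s|\le(\sqrt{h_s}/u)^{p-1}$. By (6) and $u\ge t^\alpha$,
$$\Big\|\sum_sx_sa_s\Big\|_{V_t^{-1}}\le\Big(\sum_sa_s^2\Big)^{1/2}\le u^{1-p}\sqrt{2d\ell}\,t^{1-p/2}\le A .$$

For the centered part, we follow the method of Pinelis (1994). Put
$$S_s=\frac1{2A'}\sum_{i\le s}x_i(\bar Y_i-\mathbb E_i\bar Y_i),\qquad Z_s=V_s^{-1/2}(S_s-S_{s-1}).$$
Then $\mathbb E_sZ_s=0$ and $\|Z_s\|\le1$. By (6), $\sum_s\mathbb E_s\|Z_s\|^2\le A^pu^{2-p}/(4A'^2)\le1/4$.

The function $\phi(v)=\exp\sqrt{1+\|v\|^2}$ has $\nabla^2\phi\preceq2\phi I$, and $\log\phi$ is $1$-Lipschitz. Taylor's theorem and $V_s\succeq V_{s-1}$ give
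$$\mathbb E_s\phi(V_s^{-1/2}S_s)\le\phi(V_{s-1}^{-1/2}S_{s-1})\exp\big(e\,\mathbb E_s\|Z_s\|^2\big).$$
Dividing by the accumulated exponential factors yields a supermartingale, so $\mathbb E\phi(V_t^{-1/2}S_t)\le e^{1+e/4}\le e^2$. By Markov's inequality, $\|S_t\|_{V_t^{-1}}\le2+\ell\le2\ell$ with the stated probability. The total is at most $4\ell A'+A\le5\ell A'$. ∎

The next lemma is a one-sided bound of the kind proved by Goranci et al. (2026). We include a direct proof.

**Lemma 3.** *With probability at least $1-e^{-\ell}$, we have $\sum_{s\le t}\bar Y_s^2x_sx_s^\top\preceq3\ell u^2V_t$.*

*Proof.* Let $\omega_s=\bar Y_s^2/u^2$. Then $\omega_s\|x_s\|^2_{V_s^{-1}}\le1$ and $\mathbb E_s\omega_s\le u^{-2}(u\sqrt t)^{2-p}\le1$. Put $G_s=\sum_{i\le s}\omega_ix_ix_i^\top$ and $\Phi(G,V)=\operatorname{tr}\exp(V^{-1}G)$.

For a fixed symmetric matrix $Q$ and a random symmetric matrix $X$, Tropp (2012, Corollary 3.3) shows that
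$$\mathbb E\operatorname{tr}e^{Q+X}\le\operatorname{tr}\exp(Q+\log\mathbb Ee^X).$$
Apply this conditionally with $Q=V_s^{-1/2}G_{s-1}V_s^{-1/2}$ and $X=\omega_s\tilde x\tilde x^\top$, where $\tilde x=V_s^{-1/2}x_s$. Since $\log\mathbb E_se^X\preceq2\tilde x\tilde x^\top$, we obtain
$$\mathbb E_s\Phi(G_s,V_s)\le\Phi(G_{s-1}+2x_sx_s^\top,V_s).$$

For $a\in[0,1]$, let $V=V_{s-1}+ax_sx_s^\top$, $G=G_{s-1}+2ax_sx_s^\top$ and $W=V^{-1/2}GV^{-1/2}$. Because $(2-w)e^w\le e$ for all real $w$,
$$\frac{\mathrm d}{\mathrm da}\Phi(G,V)=x_s^\top V^{-1/2}(2I-W)e^WV^{-1/2}x_s\le e\,\frac{\mathrm d}{\mathrm da}\log\det V .$$
Integrating over $a$ and summing over $s$ gives $\mathbb E\Phi(G_t,V_t)\le d+ed\ell\le e^{2\ell}$. Markov's inequality completes the proof. ∎

Finally, we recall the standard consequence of optimism. Suppose that $\|\hat\theta_s-\theta_*\|_{V_s}\le\beta_s\le\beta_t$ for all $s<t$. Then decision $s$ loses at most $2\beta_t\|x_s\|_{V_{s-1}^{-1}}$. Since $V_s\preceq2V_{s-1}$, (5) and the Cauchy–Schwarz inequality bound the total loss of $t$ decisions by
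$$2\beta_t\sqrt{2d\ell t}. \tag{8}$$

### D.2 Proof of Theorem 4

Fix an epoch $n$. Apply Section D.1 to the noises of each group $j$, with $t=n$ and $u=8A$. For this group, $\mathbb E_s$ conditions on everything before the $j$-th payoff of epoch $s$.

Apply (7) to all $nk$ pulls in time order. With probability at least $1-\delta/(2T)$, the number of pulls with $\xi_{s,j}>u$ is at most
$$2k\,8^{-p}+\log(2T/\delta)<k/3 .$$
So more than $2k/3$ groups contain no such pull. On the events of Lemma 2, each of these groups satisfies
$$\|\hat\theta_{n,j}-\theta_*\|_{V_n}\le40\ell A+1\le\gamma,\qquad \gamma:=41\ell^2\sqrt d\,n^\alpha .$$

We now use the median argument of Hsu and Sabato (2014). Each of these estimates has median distance at most $2\gamma$ to the others. An estimate farther than $3\gamma$ from $\theta_*$ has median distance greater than $2\gamma$. Hence the selected estimate is within $3\gamma=\beta_n$ of $\theta_*$.

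The total failure probability is at most $N\delta/(2T)+Nke^{-\ell}\le\delta$. The rounds after the last epoch cost at most $2k$. By (8) and $k\le25\ell$,
$$R_T\le2k\beta_N\sqrt{2d\ell N}+2k\le C\ell^{5/2}d\,k^{1/q}T^{1/p}\le C'\ell^3d\,T^{1/p}.\qquad∎$$

### D.3 Proof of Theorem 5

Fix $t$, and take $Y_s=y_s$ and $u=Ad^{-1/(3p)}$. Then $t^\alpha\le u\le A\le\ell\sqrt d\,t^\alpha$ and $\|v_s\|\le\xi_s$. We have $\|\hat\theta_t-\theta_*\|_{V_t}=\|z_t-V_t^{1/2}\theta_*\|$, and
$$z_t-V_t^{1/2}\theta_*=V_t^{-1/2}\sum_sx_s(\bar Y_s-\mathbb E_sY_s)+\sum_{\xi_s>u}\psi_t(v_s)+\sum_{\xi_s\le u}\big(\psi_t(v_s)-v_s\big)-V_t^{-1/2}\theta_* .$$
The last term has norm at most $1$. By Lemma 2, the first has norm at most $5\ell A\le5\ell^2\sqrt d\,b_t$.

For the second term, $\|\psi_t(v_s)\|\le\min\{\xi_s,\sqrt d\,b_t\}$, and this upper bound is adapted. By (6) and (7), the term has norm at most
$$2A^pu^{1-p}+\ell\sqrt d\,b_t=2Ad^{\frac1{3q}}+\ell\sqrt d\,b_t\le2\ell^2\sqrt d\,b_t .$$

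For the third term, let $a_i=\sum_{\xi_s\le u}v_{s,i}^2$. By (1), the $i$-th coordinate of the term has magnitude at most $a_i/b_t$. Lemma 3 gives $\max_ia_i\le3\ell u^2$. By (6) and (7),
$$\sum_ia_i\le\sum_{\xi_s\le u}\xi_s^2\le2A^pu^{2-p}+\ell u^2\le2\ell d^{1/3}u^2 .$$
The third term therefore has norm at most
$$\frac{\sqrt6\,\ell\,d^{1/6}u^2}{b_t}\le5\ell^2d^{\frac76-\frac2{3p}-\frac1{3q}}t^\alpha=5\ell^2\sqrt d\,b_t .$$

Adding the four terms gives $\|\hat\theta_t-\theta_*\|_{V_t}\le13\ell^2\sqrt d\,b_t=\beta_t$. We used four events for each $t$, so the total failure probability is at most $4Te^{-\ell}\le\delta$. The regret bound follows from (8). ∎
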